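\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\centerline{\Large\bf A Single Minimum among Exponentially Many}
\centerline{\Large\bf Saddles in a Convexly Confined Gaussian Landscape}
\vskip 0.5cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider a particle held by a convex confinement in a stationary
isotropic Gaussian potential on $\R^N$, whose covariance profile is fixed
and analytic at the origin. For a class of smooth radial confinements of at
least quadratic growth, Fyodorov and Williams found that the mean numbers of
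stationary points and of minima become exponential together, exactly at the
replica symmetry breaking condition. They attributed the different behaviour
of a hard wall to its non-analyticity. We study how far this picture
extends. For every $C^2$ convex confinement, radial or not, we prove that
the mean number of stationary points is at most $CNe^N$ times the mean
number of minima. The base $e$ is optimal, and it is approached by typical
samples. For each $\eps>0$ we give a real-analytic, strictly convex
confinement for which, with probability exponentially close to one, the
landscape has exactly one local minimum and at least $e^{(1-\eps)N}$
saddles, all of extensive index. Finally, among the confinements $|x|^p$
with $1<p\le2$, the Fyodorov--Williams criterion holds if and only if
$p\ge3/2$. For every $p<3/2$ there is an interval of confinement strengths
in which the mean number of stationary points is exponential although a
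typical sample has only one.
\end{abstract}

\section{Introduction and General Discussion}

A common way to locate a glass transition is to compute the mean number of
stationary points of the energy and to see where it becomes exponential in
the dimension. This relies on three expectations: that the mean reflects a
typical sample, that many stationary points come with many minima, and that
many minima affect the ground state. We test all three on a single particle
with energy
\begin{equation}\label{model}
\cH(x)=W(x)+V(x),\qquad
\E\,V(x)V(x')=Nf\Big(\frac{|x-x'|^2}{2N}\Big),\qquad x\in\R^N.
\end{equation}
Here $W$ is a deterministic confinement and $V$ is a centred Gaussian field.
Throughout, $f$ does not depend on $N$ and
\begin{equation}\label{assume}
f(z)=\int_{(0,\infty)}e^{-tz}\,\nu(dt),\qquad
0<\int e^{t_0t}\,\nu(dt)<\infty\quad\text{for some }t_0>0,
\end{equation}
with $\nu$ a positive measure. Examples are $e^{-z}$ and $(1+z)^{-\gamma}$.
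We choose the units of length and energy so that $-f'(0)=f''(0)=1$. The
numbers of stationary points and of local minima are denoted by $\#_s$ and
$\#_m$. The index of a stationary point is the number of negative
eigenvalues of its Hessian.

For $W=\mu|x|^2/2$, Fyodorov \cite{F04,F15} showed that $\E\#_s$ is
exponential when $\mu<1$ and tends to one when $\mu>1$. Fyodorov and
Williams \cite{FW} considered radial confinements
\[
W(x)=NU(q/2),\qquad q=|x|^2/N,\qquad \nabla W(x)=\mu(q)\,x,
\]
with $\mu(q)=U'(q/2)$ smooth, positive and non-decreasing. They found that
the exponential growth rates $\Sigma_s$ of $\E\#_s$ and $\Sigma_m$ of
$\E\#_m$ are both positive exactly when
\begin{equation}\label{RSB}
\mu(1)<1.
\end{equation}
They also derived (\ref{RSB}) as the condition for instability of the
zero-temperature replica symmetric solution, and we call it the replica
symmetry breaking condition. Inside a spherical box of radius $R\sqrt N$ the
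answer is different \cite{BD,FSW}:
\begin{equation}\label{wall}
\Sigma_s=\ln R,\qquad \Sigma_m=\ln R-1.
\end{equation}
In \cite{FW} this anomaly is ascribed to the non-analyticity of the hard
wall. Note that (\ref{wall}) counts only interior points, so it says nothing
about minima lying on the wall.

Later work has supported the coincidence of thresholds for smooth
confinements. Ben Arous, Bourgade and McKenna \cite{BBM} proved that
$\Sigma_s$ and $\Sigma_m$ vanish together for anisotropic quadratic wells
and for the elastic manifold, and they contrast this with the hard wall.
Ben Arous and Kivimae \cite{BK} proved, for the elastic manifold, that the
same threshold marks replica symmetry breaking at low temperature. Xu and
Zeng \cite{XZ} described the trivial phase. A regime with exponentially many
equilibria and no stable one is known for non-gradient dynamics, at the
level of mean counts \cite{BFK}.

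Less has been published on typical counts. Lacroix-A-Chez-Toine, Le Doussal
and Ros \cite{LLR} computed them for quadratic confinement by the replica
method. They found that the mean overestimates the count but locates the
trivialization transition correctly. For pure spherical spin glasses, Subag
\cite{S} and Subag and Zeitouni \cite{SZ} proved concentration by sharp
second moment calculations.

The aim of the present paper is to find what survives when the confinement
is only assumed to be convex in $x$. For radial $W$ this asks that the
squared slope
\[
w(q)=q\mu^2(q)=|\nabla W|^2/N
\]
be non-decreasing, which allows $\mu$ to decrease. Our first result is that
no convex confinement can produce a larger gap between the two complexities
than the one in (\ref{wall}).

\begin{theorem}\label{T1}
There is an absolute constant $C$ such that, for every $N$ and every convex
$W\in C^2(\R^N)$,
\[
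\E\#_s\le CNe^{N}\,\E\#_m .
\]
The same holds for the counts in any Borel subset of $\R^N$.
\end{theorem}

The second result finds the power of $|x|$ at which the criterion of
\cite{FW} stops working. Let
\begin{equation}\label{power}
W(x)=\frac{N\lambda}{p}\,q^{p/2},\qquad \mu(q)=\lambda q^{p/2-1},
\qquad\lambda>0.
\end{equation}
The case $p\ge2$ belongs to the setting of \cite{FW}, and (\ref{RSB}) reads
$\lambda<1$. Put
\[
\lambda_s^2=\sup_{q>1}\frac{q^{2-p}\ln q}{q-1},\qquad
\lambda_t^2=\sup_{q>1}
\frac{q^{2-p}\ln q}{(q-1)\big[1+\frac14f''(q/2)^2(q-1)\big]} .
\]

\begin{theorem}\label{T2}
Let $W$ be given by (\ref{power}) with $1<p\le2$.
\begin{enumerate}
\item[(a)] $\E\#_s$ grows exponentially if and only if $\lambda<\lambda_s$.
If $\lambda<1$, then $\E\#_m$ grows exponentially too.
\item[(b)] If $\lambda>\lambda_t$, then $\PP(\#_s=1)\to1$ as $N\to\infty$.
\item[(c)] For $p\ge3/2$ we have $\lambda_t=\lambda_s=1$. For $p<3/2$ we
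have $1\le\lambda_t<\lambda_s$, and $\lambda_t=1$ if $p$ is close enough to
$3/2$.
\end{enumerate}
\end{theorem}

So for every $p<3/2$ the mean signals a transition too early. This could
suggest that only the mean is at fault. Our main result shows that, for $p$
near one, the thresholds separate in typical samples as well. For
$\theta\in\R$ take the real-analytic, strictly convex confinement
\begin{equation}\label{example}
W(x)=\frac{N\lambda}{p}\Big(1+\frac{|x|^2}{N}\Big)^{p/2},\qquad
\lambda^2=\frac{e^{-1-2\theta(p-1)}}{p-1}.
\end{equation}
Let $\rho_{sc}$ be the semicircle density on $[-2,2]$ and let
$\alpha(y)=\int_y^\infty\rho_{sc}$. We say that an event has
\emph{overwhelming probability} if its probability is at least $1-e^{-cN}$
for some $c>0$ and all large $N$.

\begin{theorem}\label{T3}
Fix $f$, $\theta$ and $\eps>0$. There is $p_0>1$ such that, for each
$p\in(1,p_0)$, the landscape with confinement (\ref{example}) has the
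following properties with overwhelming probability.
\begin{enumerate}
\item[(a)] $\nabla^2\cH\ge I$ in the ball $|x|\le\sqrt N$, and
$\cH(x)\ge\cH(0)+N$ for $|x|\ge\sqrt N$. Hence the ball contains exactly one
stationary point, the global minimum.
\item[(b)] If $\theta<0$, then $\#_s=1$. If $\theta>0$, then
$|N^{-1}\ln\#_s-\theta|\le\eps$.
\item[(c)] If $0<\theta<1$, then $\#_m=1$. Every other stationary point has
index between $(\alpha(2\sqrt\theta)-\eps)N$ and
$(1-\alpha(2\sqrt\theta)+\eps)N$.
\item[(d)] If $\theta>1$, then $|N^{-1}\ln\#_m-(\theta-1)|\le\eps$.
\end{enumerate}
In case (c) we also have $\E\#_m=e^{o(N)}$.
\end{theorem}

Thus the hard-wall formulae (\ref{wall}), with $\theta$ in place of $\ln R$,
describe typical samples of an analytic landscape on all of $\R^N$, to any
given accuracy. Taking $\theta$ close to one in (c) shows that the base $e$
in Theorem~\ref{T1} is optimal. All of this happens far from (\ref{RSB}),
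since $\mu(1)\to\infty$ as $p\to1$, and by (a) the ground state is
unaffected. The reason is that the slope of $W$ grows so slowly that, on a
distant shell, the volume outweighs the cost of cancelling that slope. On
this shell the curvature of $W$ is negligible, as it is inside a box.

The main difficulty is the lower bound on the typical number of saddles.
Their Hessians have no spectral gap, so they need not survive a small
perturbation of $V$, and Gaussian concentration does not apply directly to
their number. We weight each stationary point by the inverse of its Hessian
determinant, which removes the determinant from the Kac--Rice formula. We
then reveal $V$ one polynomial degree at a time and follow the logarithm of
the resulting martingale. High degrees are almost uncorrelated in different
directions, so the total loss is small.

Several ingredients come from elsewhere. The study of a logarithmic
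partition function by stochastic calculus goes back to Comets and Neveu
\cite{CN}. Discarding points that are atypical under a planted law is
standard in multiplicative chaos, see e.g.\ \cite{Ber}. Deducing exact
triviality from exponential-scale estimates on the Hessian is in the spirit
of Huang and Sellke \cite{HS}. The dependence of the mean count on the index
is that found by Bray and Dean \cite{BD}.

Section 2 proves the three theorems. Appendix A contains the first moment
estimate, Appendix B the expansion by degree, and Appendix C a two-point
calculation.

\section{Mean and typical numbers of stationary points and of minima}

\subsection{The density of stationary points for power-law potentials}

At each point, $\nabla V$ is a standard Gaussian vector, with density
$\varphi$. It is independent of the Hessian $H=\nabla^2V$, and
\[
\E H_{ij}H_{kl}=N^{-1}(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}
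+\delta_{il}\delta_{jk}).
\]
So $H$ has the law of $G+\xi I$, where $G$ is a GOE matrix with limiting
spectrum $[-2,2]$ and $\xi\sim\mathcal N(0,1/N)$ is independent of it.
Equivalently,
\[
H=\tau I+G^0,\qquad \tau=\frac{\Delta V}{N}\sim\mathcal N(0,v),\qquad
v=\frac{N+2}{N^2},
\]
where the traceless part $G^0$ of $G$ is independent of $\tau$.

We use the Kac--Rice formula in the following form \cite[Ch.~6]{AW}.
Stationary points are almost surely non-degenerate. For a non-negative
measurable weight $F(x)$, which may depend on the Gaussian disorder,
\begin{equation}\label{KR}
\E\!\!\sum_{x:\,\nabla\cH(x)=0}\!\!F(x)=\int\varphi(\nabla W(x))\,
\E\big[\,|\det\nabla^2\cH(x)|\,F(x)\,\big|\,\nabla\cH(x)=0\big]\,dx .
\end{equation}
We also use the inequalities of Dudley, Borell and Sudakov--Fernique
\cite{AT}, and the following standard GOE estimates \cite{AGZ}. For
$\eta>0$ and large $N$, uniformly in $y$,
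\begin{equation}\label{GOE}
\begin{gathered}
\PP\big(|N^{-1}\mathrm{index}(yI+G^0)-\alpha(y)|>\eta\big)\le e^{-c_\eta N^2},\\
\PP(\|G^0\|>2+\eta)\le e^{-c_\eta N},\qquad \E\|G^0\|^N\le C^N .
\end{gathered}
\end{equation}

For (\ref{power}) and (\ref{example}) with $1<p\le2$, the matrix
$\nabla^2W$ has the eigenvalue $\mu=\mu(q)$ with multiplicity $N-1$. Its
radial eigenvalue lies in $[(p-1)\mu,\mu]$. Define
\[
\Omega(y)=\int\ln|y+s|\,\rho_{sc}(s)\,ds,\qquad
\Psi(q,\tau)=\tfrac12\big(1+\ln q-w-\tau^2\big)+\Omega(\mu+\tau).
\]
The function $\Omega$ is even and $C^1$. It equals $y^2/4-1/2$ on $[-2,2]$,
is concave on each side of this interval, and satisfies
$\Omega(m+1/m)=\ln m+1/(2m^2)$ for $m\ge1$. In particular
$\partial_\tau^2\Psi\le-1/2$, and
\begin{align}
\Psi(q,\tau)&\le\tfrac12\big[\ln q-(q-1)\mu^2\big]-\tfrac14(\tau-\mu)^2,
\label{psi1}\\
\Psi(q,\tau)&\le\tfrac12\big[1+\ln w-w\big]-\tfrac14(\tau-1/\mu)^2
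\qquad\text{if }\mu\ge1.\label{psi2}
\end{align}
The two square brackets are the functions $\Psi_<$ and $\Psi_>$ of
\cite{FW}. The following version of their calculation is proved in
Appendix~A.

\begin{lemma}\label{first}
Let $W$ be (\ref{power}) or (\ref{example}), with $1<p\le2$. Let
$\mathcal R$ be a closed subset of $(0,\infty)\times\R$ and let $J\ge0$ be
continuous on $\mathcal R$. Suppose that events $E_x$ satisfy
\[
\PP\big(E_x\,\big|\,\nabla\cH(x)=0,\ \tau(x)=\tau\big)
\le e^{-2NJ(q,\tau)+o(N)}
\]
locally uniformly on $\mathcal R$. Then the mean number of stationary points
$x$ for which $(q,\tau(x))\in\mathcal R$ and $E_x$ occurs is at most
$\exp\{N\sup_{\mathcal R}(\Psi-J)+o(N)\}$.
\end{lemma}

\subsection{The density of minima for an arbitrary convex confinement}

Our tool is the identity
\begin{equation}\label{ident}
\E\det(A+H)=\det A,
\end{equation}
valid for every real symmetric $A$; see \cite{VM} and \cite[Appendix A]{FW}.
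We read it as a martingale property.

\begin{lemma}\label{minima}
For every $N$, every $A\ge0$ and every $u>0$,
\[
\E\big[\det(A+H);\,A+H>0\big]\ge
\det(A+uI)\exp\Big\{-u\Tr(A+uI)^{-1}-\frac{Nu^2}{2}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $H_t$ be the matrix Brownian motion with $H_1=H$. Put
$X_t=A+uI+H_t$ and $\tau_t=\Tr H_t/N$. By (\ref{ident}) and scaling,
$\det(X_t+zI)$ is a martingale for every $z$. Hence so is
$D_t=\partial_z\det(X_t+zI)|_{z=0}$.

Let $T$ be the first time at which $X_t$ is singular. Then
$d\mathbb Q=(\det X_{1\wedge T}/\det X_0)\,d\PP$ defines a probability
measure carried by $\{T>1\}$. The quadratic covariation of $\tau_t$ with
$(H_t)_{ij}$ is $v\delta_{ij}t$, so its covariation with $\det X_t$ has rate
$vD_t$. Since $D_{t\wedge T}\ge0$,
\[
\E_{\mathbb Q}\tau_1=\frac{v}{\det X_0}\,\E\int_0^{1\wedge T}D_t\,dt
\le\frac{v}{\det X_0}\int_0^1\E D_{t\wedge T}\,dt=v\Tr X_0^{-1}.
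\]
Shifting the Gaussian variable $\tau$ by $u$ gives
\begin{align*}
\E\big[\det(A+H);A+H>0\big]
&=\E\big[\det X_1\,e^{-u\tau_1/v-u^2/2v};\,X_1>0\big]\\
&\ge\det X_0\;\E_{\mathbb Q}\,e^{-u\tau_1/v-u^2/2v}.
\end{align*}
Now apply Jensen's inequality and use $1/v\le N$.
\end{proof}

For parabolic confinement with $\mu<1$, the choice $u=1-\mu$ gives
\begin{equation}\label{cubic}
N^{-1}\ln\E\#_m\ge-\ln\mu-(1-\mu)-\tfrac12(1-\mu)^2>0 .
\end{equation}
The middle expression is exactly the complexity of minima found in
\cite{FW}, so the lemma is sharp on the exponential scale.

\begin{proof}[Proof of Theorem \ref{T1}]
By (\ref{KR}) it suffices to compare the two densities at one point. Let
$A=\nabla^2W(x)$. By rotation invariance we may take
$A=\mathrm{diag}(a_1,\dots,a_N)$, with $a_i\ge0$. Lemma~\ref{minima} with
$u=1$ gives
\begin{equation}\label{lowm}
\E\big[\det(A+H);A+H>0\big]\ge e^{-3N/2}\prod_i(1+a_i)e^{a_i/(1+a_i)}
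\ge e^{-3N/2}\prod_i(1+2a_i).
\end{equation}
Next let $H^{(k)}$ be a $k\times k$ principal submatrix of $H$. Mehta's
integral \cite{Mehta} is
\[
I_k=\int_{\R^k}\prod_{i<j}|s_i-s_j|\,e^{-\sum s_i^2/4}\,ds
=2^{k(k+1)/4}(2\pi)^{k/2}\prod_{j=1}^k\frac{\Gamma(1+j/2)}{\Gamma(3/2)} .
\]
Bound the density of $\sqrt N\xi$ by $(2\pi)^{-1/2}e^{-s^2/4}$ and treat
this variable as one more eigenvalue. With Stirling's formula this yields
\[
N^{k/2}\,\E|\det H^{(k)}|\le\frac{I_{k+1}}{\sqrt{2\pi}\,I_k}
\le C(k+1)(k/e)^{k/2}.
\]
So $\E|\det H^{(k)}|\le CNe^{-k/2}$ for $0\le k\le N$. Expanding
$\det(A+H)$ in principal minors of $H$, we obtain
\[
\E|\det(A+H)|\le CN\prod_i(a_i+e^{-1/2})=CNe^{-N/2}\prod_i(1+\sqrt e\,a_i).
\]
Since $\sqrt e<2$, comparison with (\ref{lowm}) finishes the proof.
\end{proof}

\subsection{The cumulative complexity and the exponent $3/2$}

We now prove Theorem~\ref{T2}, beginning with (c). The substitution
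$q=e^{2u}$ gives
\[
\frac{q^{2-p}\ln q}{q-1}=\frac{u}{\sinh u}\,e^{(3-2p)u}.
\]
This tends to $1$ as $u\to0$ and to $0$ as $u\to\infty$. It exceeds $1$
somewhere exactly when $p<3/2$. The extra factor in the denominator of
$\lambda_t^2$ is larger than $1$ for $u>0$ and tends to $1$ as $u\to0$.
Hence $1\le\lambda_t\le\lambda_s$, and the second inequality is strict when
$\lambda_s>1$. For some $c>0$ independent of $p$, that factor is at least
$e^{cu}$ on $[0,1]$, while $u/\sinh u\le e^{-cu}$ on $[1,\infty)$. So
$\lambda_t=1$ when $3-2p\le c$.

\medskip\noindent\emph{Proof of (a).}
Let $\lambda\ge\lambda_s$. For $q\le1$ we have $\mu\ge1$, so $\Psi\le0$ by
(\ref{psi2}). For $q>1$ we have $\Psi\le0$ by (\ref{psi1}).
Lemma~\ref{first} gives $\E\#_s\le e^{o(N)}$.

Let $\lambda<\lambda_s$. Then $\mu^2<\ln q/(q-1)<1$ on an interval of values
$q>1$. Take the first axis along $x$. The determinant is affine in the
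independent entry $G_{11}$, so
\[
\E|\det(\nabla^2W+H)|\ge cN^{-1/2}\,\E|\det(\mu I+H^{(N-1)})|
=e^{N(\mu^2-1)/2+o(N)}.
\]
The last equality, locally uniform in $\mu\in(0,1)$, is the result of
\cite{F04}; see also \cite{BBM}. By (\ref{KR}), this interval contributes
with exponent $\frac12[\ln q-(q-1)\mu^2]>0$.

Let $\lambda<1$. At the radius where $w=1$ we have $\mu=q^{-1/2}<1$. Apply
(\ref{KR}) and Lemma~\ref{minima}, with $u=1-\mu$, near this radius. The
radial eigenvalue affects only a constant factor, and we obtain the positive
exponent in (\ref{cubic}).

\medskip\noindent\emph{Proof of (b).}
Let $\lambda>\lambda_t\ge1$. We show that, with probability tending to one,
every stationary point is a non-degenerate minimum. This is enough. Indeed,
$|\nabla V(x)|=O(\sqrt{\ln|x|})$ at infinity almost surely, so $\nabla\cH$
has degree one on large balls, and each non-degenerate minimum contributes
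$+1$ to the degree. The origin is almost surely not stationary.

Choose $q_0<1<q_1$ with $w(q_0)<1$ and $\mu(q_1)>1$. By (\ref{psi2}) and
Lemma~\ref{first}, the mean number of stationary points with $q\le q_0$ or
$1\le q\le q_1$ is exponentially small. Two regions remain.

\emph{The region $q\ge q_1$.} The event $E=\{|\tau(0)|\le N^{-1/4}\}$ has
probability tending to one. Put $b=f''(q/2)\le1$. Differentiating
(\ref{model}) gives
\[
\mathrm{Cov}(\tau(0),\nabla V(x))=v(b+o(1))\,x,\qquad
\mathrm{Cov}(\tau(0),\tau(x))=v(b+o(1)).
\]
Given $\nabla V(x)=-\mu x$ and $\tau(x)=\tau$, the variable $\tau(0)$
therefore has mean $b(\tau-q\mu)+o(1)$ and variance at most $v$. So
Lemma~\ref{first} applies with $E_x=E$ and $J=b^2(\tau-q\mu)^2/4$. Since
\[
(\tau-\mu)^2+b^2(\tau-q\mu)^2\ge\tfrac12b^2\mu^2(q-1)^2,
\]
inequality (\ref{psi1}) yields
\[
2(\Psi-J)\le\ln q-\mu^2(q-1)\big[1+\tfrac14b^2(q-1)\big]
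\le(1-\lambda^2/\lambda_t^2)\ln q_1<0 .
\]
With probability tending to one, this region has no stationary point.

\emph{The region $q_0\le q\le1$.} Here $\mu\ge\lambda>1$. By (\ref{psi2}) we
may restrict attention to $|\tau-1/\mu|\le\eta$, for any fixed $\eta>0$. Let
$A=\nabla^2W$, let $g$ be a standard Gaussian vector, and let
$0<\zeta<(p-1)\lambda$. The Sudakov--Fernique inequality, followed by
completing the square, gives
\begin{align*}
\E\lambda_{\min}(A+G^0)&=\E\lambda_{\min}(A+G)
\ge\E\min_{|e|=1}\Big[e^TAe+\frac{2g\cdot e}{\sqrt N}\Big]\\
&\ge\zeta-\frac1N\Tr(A-\zeta I)^{-1}=\zeta-\frac1{\mu-\zeta}-o(1).
\end{align*}
Because $\mu\ge\lambda>1$, this exceeds $-1/\mu+2\eta$ for suitable small
$\zeta$ and $\eta$, uniformly in the region. By Gaussian concentration,
$A+\tau I+G^0$ fails to be positive definite with probability at most
$e^{-cN}$. Since $\Psi\le0$ here, Lemma~\ref{first} shows that the mean
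number of non-minima is exponentially small. \qed

\subsection{On anomalous behaviour of typical complexities for analytic
confining potentials}

We turn to Theorem~\ref{T3}. Write $\kappa=p-1$. We always choose $\kappa$
small first, and then let $N\to\infty$.

\medskip\noindent\emph{The central well.}
The inequalities of Dudley and Borell give a constant $C=C(f)$ such that,
with overwhelming probability,
\[
\sup_{q\le1}\|\nabla^2V\|\le C,\qquad
|V(x)-V(0)|\le CN\sqrt q\quad\text{for all }q\ge1 .
\]
For the second bound one sums over dyadic shells. On the other hand,
$\nabla^2W\ge(\lambda/3)I$ for $q\le1$, and $W(x)-W(0)\ge N\lambda\sqrt q/5$
for $q\ge1$. Since $\lambda\to\infty$ as $\kappa\to0$, this proves (a).

\medskip\noindent\emph{Upper bounds.}
We have $w(q)=\lambda^2q^\kappa(1+1/q)^{\kappa-1}$. For
$1\le q\le e^{1/(10\kappa)}$ this is at least $1/(6\kappa)$. Using
(\ref{psi1}) where $\mu<1$ and (\ref{psi2}) elsewhere, we see that
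$\Psi\to-\infty$ uniformly on this range as $\kappa\to0$.

For $q\ge e^{1/(10\kappa)}$ we have $\mu=o_\kappa(1)$ and
$w=\lambda^2q^\kappa-o_\kappa(1)$, uniformly. Also
\begin{equation}\label{tangent}
\lambda^2q^\kappa=\kappa^{-1}e^{\kappa(\ln q-2\theta)-1}\ge\ln q-2\theta,
\end{equation}
with equality at $q=e^{1/\kappa+2\theta}$. So on this range (\ref{psi1})
gives
\[
\Psi\le\theta-\tfrac14(\tau-\mu)^2+o_\kappa(1).
\]
By (\ref{GOE}) and Lemma~\ref{first}, with $J$ a large constant, we may
disregard points whose index differs from $\alpha(\mu+\tau)N$ by more than
$\eta N$, for any fixed $\eta>0$. In particular, minima require $\tau$ to be
at least $2$, up to an arbitrarily small error. Lemma~\ref{first} and
Markov's inequality now give the case $\theta<0$ and the upper bounds in (b)
and (d).

If $0<\theta<1$, they also exclude points with $q\ge1$ and
$|\tau|\ge2\sqrt\theta+\eps$. As $\alpha$ is $1/\pi$-Lipschitz and we may
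assume $\eps<\alpha(2\sqrt\theta)$, this proves (c). The mean number of
minima with $q\ge1$ is then exponentially small, and $\Psi\le0$ for $q\le1$
by (\ref{psi2}). Hence $\E\#_m=e^{o(N)}$.

\medskip\noindent\emph{Lower bounds.}
What remains of (b) and (d) follows from the next statement, applied with a
smaller $\eps$ and with $y=0$ and $y=2+3\eps$ respectively.

\begin{proposition}\label{lower}
There is an absolute constant $C_0\ge1$ with the following property. Let
$0<\eps<1/10$, $|y|\le2+3\eps$ and $\theta-y^2/4>2C_0\eps$. If $\kappa$ is
small enough, then with overwhelming probability there are at least
\[
\exp\{N(\theta-y^2/4-2C_0\eps)\}
\]
stationary points with index within $3\eps N$ of $\alpha(y)N$. If
$y=2+3\eps$, they can all be taken to be minima.
\end{proposition}

From now on, and in Appendices B and C, we fix
$q=e^{1/\kappa+2\theta}$ and write $\mu=\mu(q)$, $w=w(q)$. Small $\kappa$
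means large $q$. By (\ref{tangent}), $w=\ln q-2\theta+o_\kappa(1)$. Define
\[
D=\{0\le|x|^2-Nq\le1\},\qquad D^+=\{\,\big||x|^2-Nq\big|\le2\},\qquad
\hat x=x/|x| .
\]
All $C^j$ norms are taken on the ball $|x|^2\le2Nq$.

\medskip\noindent\emph{Step 1. A weighted count.}
Put $\mathcal Z=\int_D\varphi(\nabla W)\,dx$. In polar coordinates,
\[
\mathcal Z=e^{N(1+\ln q-w)/2+o(N)}\ge e^{N(1/2+\theta-\eps)}.
\]
Let $\pi(dx)=\mathcal Z^{-1}\varphi(\nabla W(x))\,dx$ on $D$, and define the
random measure
\[
\Lambda=\frac1{\mathcal Z}\sum_{x\in D:\ \nabla\cH(x)=0}
\frac{e^{y\tau(x)/v-y^2/2v}}{|\det\nabla^2\cH(x)|}\,\delta_x .
\]
Let $\PP_x$ be the law obtained by tilting $\PP$ with
$e^{y\tau(x)/v-y^2/2v}$ and conditioning on $\nabla\cH(x)=0$. Under $\PP_x$
we have $\tau(x)\sim\mathcal N(y,v)$, while $G^0(x)$ keeps its law and stays
independent of $\tau(x)$. The determinant cancels in (\ref{KR}), leaving
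\begin{equation}\label{palm}
\E\int F(x)\,\Lambda(dx)=\int\E_xF(x)\,\pi(dx).
\end{equation}

\medskip\noindent\emph{Step 2. Revealing the field by degree.}
Define vectors in $L^2(\nu;(\R^N)^{\otimes k})$ by
\[
\psi_k(x)(t)=\sqrt{N(t/N)^k/k!}\;e^{-t|x|^2/2N}\,x^{\otimes k}.
\]
Then $\sum_k(\psi_k(x),\psi_k(x'))$ is the covariance in (\ref{model}). Let
$B_s$ be a cylindrical Brownian motion on the direct sum of these spaces,
and set
\[
V_s(x)=\int_0^s\big(\psi_{\lfloor u\rfloor}(x),dB_u\big),\qquad V=V_\infty .
\]
Let $\cF_s$ be the filtration of $B$, and put $n=N^2$. The next lemma is
proved in Appendix~B.

\begin{lemma}\label{degree}
Let $q$ be large and $N\ge N_0(q)$. For $x\in D$ and $s<\infty$, the law
$\PP_x$ has a positive density $L_s(x)$ on $\cF_s$, with $L_0=1$ and
$dL_s(x)=L_s(x)(\beta_s(x),dB_s)$. There is a deterministic function $g_s$
such that, with $k=\lfloor s\rfloor$ and $C=C(f)$,
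\begin{gather}
\E_x\big[\|\beta_s(x)\|^2;\ \|\beta_s(x)\|^2>g_s\big]\le e^{-N/4}g_s,
\label{d1}\\
\int_k^{k+1}g_s\,ds\le CN(k+1)^{12}\,\frac{\ln q}{q},\label{d2}\\
|(\beta_s(x),\beta_s(x'))|\le(k+1)^2\,|\hat x\cdot\hat x'|^{(k-4)_+}\,
\|\beta_s(x)\|\,\|\beta_s(x')\| .\label{d3}
\end{gather}
Under $\PP$ and under each $\PP_x$, with probability at least $1-e^{-N/2}$,
\begin{equation}\label{smooth}
\|\cH\|_{C^3}\le e^N,\qquad\|V-V_n\|_{C^2}\le e^{-10N}.
\end{equation}
\end{lemma}

\medskip\noindent\emph{Step 3. Good points.}
Write $\varphi_R$ for the centred Gaussian density with covariance $R$. Put
$\delta=e^{-5N}$ and
\[
S(x)=\int_{x'\in D^+:\ |x'-x|^2\le10Nq^{19/20}}
\varphi_{\delta^2I}\big(\nabla\cH(x')\big)\,dx' .
\]
Call a stationary point $x\in D$ \emph{good} if the following hold.
\begin{enumerate}
\item[(G1)] $|\tau(x)-y|\le\eps$, and the index of $x$ is as required in
Proposition~\ref{lower}.
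\item[(G2)] $\|(\nabla^2\cH(x))^{-1}\|\le e^N$, and (\ref{smooth}) holds.
\item[(G3)] $S(x)\le\exp\{N(1/2-y^2/4+C_1\eps)\}$.
\end{enumerate}
The next lemma is proved in Appendix~C.

\begin{lemma}\label{good}
There are an absolute constant $C_1$ and a number $c\in(0,\eps]$, depending
only on $\eps$, such that $\PP_x(x\text{ is not good})\le e^{-cN}$ for all
large $q$, all $N\ge N_0(q)$ and all $x\in D$.
\end{lemma}

Let $x$ be good, $X=\nabla^2\cH(x)$ and $r_0=e^{-3N}$. By (G2), on the ball
of radius $2r_0$ about $x$ the derivative of $X^{-1}\nabla\cH$ is within
$2e^{-N}$ of the identity. Let $\mathcal B_x$ be the open ball of radius
$r_0$ about $x$. The contraction principle gives three facts.
\begin{enumerate}
\item[(i)] The balls $\mathcal B_x$ of distinct good points are disjoint,
since $\nabla\cH$ is injective on the ball of twice the radius.
\item[(ii)] After a perturbation of $\cH$ of $C^2$ norm at most $2e^{-10N}$,
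the ball $\mathcal B_x$ still contains a stationary point of the same index.
\item[(iii)] $\nabla\cH(\mathcal B_x)$ contains the ball of radius
$e^{-4N}/2$ about zero, and $|\det\nabla^2\cH|\le2|\det X|$ on
$\mathcal B_x$. Hence
$\int_{\mathcal B_x}\varphi_{\delta^2I}(\nabla\cH)\ge1/(4|\det X|)$.
\end{enumerate}
Let $\Lambda^g$ be the restriction of $\Lambda$ to good points, and let
$\Lambda^b=\Lambda-\Lambda^g$. A \emph{cap} is a set
$\{x\in D:\hat x\cdot e\ge1-q^{-1/20}\}$ with $|e|=1$. Its squared diameter
is at most $9Nq^{19/20}$. If a cap contains a good point $x$, then by (i)
and (iii) the sum of $1/|\det\nabla^2\cH|$ over its good points is at most
$4S(x)$. The numerator in $\Lambda$ is at most $e^{N(y^2/2+3\eps)}$ at good
points. So with $C_0=C_1+5$ we have, for every realization,
\begin{equation}\label{cap}
\Lambda^g(\text{any cap})\le\omega:=e^{-N(\theta-y^2/4-C_0\eps)}\le e^{-cN}.
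\end{equation}

\medskip\noindent\emph{Step 4. The martingale stays large.}
By (\ref{palm}), $\Lambda_s:=\E[\Lambda\,|\,\cF_s]=L_s(x)\pi(dx)$. Define
$\Lambda^g_s$ and $\Lambda^b_s$ by the same conditioning. The bound
(\ref{cap}) passes to $\Lambda^g_s$, and $\E\Lambda^b_s(D)\le e^{-cN}$ by
Lemma~\ref{good}. Let $Z_s=\Lambda_s(D)$, so that $Z_0=1$. It\^o's formula
gives $\ln Z_s=M_s-\frac12[M]_s$, where $M$ is a continuous local martingale
and
\[
\frac{d[M]_s}{ds}=\frac1{Z_s^2}\Big\|\int\beta_s(x)\,\Lambda_s(dx)\Big\|^2 .
\]
Split $\Lambda_s=\Lambda'+\Lambda''$, where $\Lambda'$ is $\Lambda^g_s$
restricted to $\{\|\beta_s\|^2\le g_s\}$. Put
$\varrho_k=(k+1)^2(1-q^{-1/20})^{(k-4)_+}$. For each $x$, the points $x'$
with $|\hat x\cdot\hat x'|\ge1-q^{-1/20}$ form two caps. Using (\ref{cap})
for these pairs and (\ref{d3}) for the others,
\[
\Big\|\int\beta_s\,d\Lambda'\Big\|^2\le g_s\big(\varrho_kZ_s^2+2\omega Z_s\big).
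\]
For $\Lambda''$, the Cauchy--Schwarz inequality gives
\[
\Big\|\int\beta_s\,d\Lambda''\Big\|^2\le
Z_s\Big(g_s\Lambda^b_s(D)+\int_{\|\beta_s\|^2>g_s}\|\beta_s\|^2d\Lambda_s\Big).
\]
Together with (\ref{d1}), these bounds yield
\begin{equation}\label{qv}
\frac{d[M]_s}{ds}\le2\varrho_kg_s+\frac{Y_s}{Z_s},\qquad
Y_s\ge0,\quad\E Y_s\le8e^{-cN}g_s .
\end{equation}
By (\ref{d2}), the integral of the first term over all times is at most
\[
CN\,\frac{\ln q}{q}\sum_k(k+1)^{14}(1-q^{-1/20})^{(k-4)_+}
\le CNq^{-1/4}\ln q .
\]
Since $c$ does not depend on $q$, this is at most $cN/8$ for large $q$.

Let $T$ be the first time at which $Z_s\le e^{-cN/2}$. By (\ref{d2}),
$\int_0^ng_s\,ds$ is at most a power of $N$. So the integral of $Y_s/Z_s$ up
to time $T\wedge n$ has exponentially small mean. Hence
$[M]_{T\wedge n}\le cN/4$ with overwhelming probability. The exponential
martingale inequality gives
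\[
\PP\big(M_{T\wedge n}\le-cN/4,\ [M]_{T\wedge n}\le cN/4\big)\le e^{-cN/8}.
\]
So with overwhelming probability $\ln Z_{T\wedge n}\ge-3cN/8$. This forces
$T>n$, and therefore $Z_n\ge e^{-cN/2}$.

\medskip\noindent\emph{Step 5. Back to stationary points.}
By Step 4, Markov's inequality for $\Lambda^b_n(D)$, and Lemma~\ref{degree},
with overwhelming probability the sample $V$ satisfies (\ref{smooth}) and
\[
\E\big[\Lambda^g(D)\,\big|\,\cF_n\big]\ge\tfrac12e^{-cN/2}.
\]
Then some continuation $V'$ of the same $V_n$ has
$\Lambda^g(D)\ge\frac12e^{-cN/2}$. By (\ref{cap}) each good point has mass
at most $\omega$, so $V'$ has at least $e^{-cN/2}/(2\omega)$ good points. By
(G2), $V'$ satisfies (\ref{smooth}) too, and hence
$\|V-V'\|_{C^2}\le2e^{-10N}$. By (i) and (ii), the landscape $W+V$ has at
least as many stationary points with the same indices. This proves
Proposition~\ref{lower} and Theorem~\ref{T3}. \qed

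\section{Conclusions and open questions}

Smoothness and strict convexity of the confinement do not suffice for the
coincidence of thresholds found in \cite{FW}. Among pure powers it extends
from $p\ge2$ down to $p=3/2$ and no further. For $p$ near one, a typical
sample passes through three regimes while its ground state stays in a
strongly convex well. It first has one stationary point, then one minimum
and exponentially many saddles, and finally exponentially many minima. What
does hold for all convex confinements is $\Sigma_s\le\Sigma_m+1$, and the
constant $1$ cannot be lowered.

Some questions are left open. Theorem~\ref{T3} identifies the typical
complexities only up to an error that vanishes as $p\to1$. We have not
computed them at fixed $p$, nor found the largest $p$ for which the regime
with one minimum and many saddles occurs. The value $\lambda_t$ is only an
upper bound for the typical trivialization threshold. Finally,
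Theorem~\ref{T1} compares mean values, and we do not know the best constant
in the corresponding inequality between typical values.

\appendix
\vskip 1cm
{\noindent\large\bf APPENDICES}

\section{The first moment estimate}

We prove Lemma~\ref{first}. After integration over directions,
\[
\varphi(\nabla W)\,dx\le C\sqrt N\,e^{N(1+\ln q-w)/2}\,\frac{dq}{q},
\]
and the density of $\tau$ is at most $\sqrt Ne^{-(N-2)\tau^2/2}$. Let
$X=\nabla^2W+\tau I+G^0$ and $\ell_\eta(s)=\ln|s+i\eta|$. Given $\tau$, the
variable $\Tr\ell_\eta(X)$ is a $C/\eta$-Lipschitz function of standard
Gaussian variables. Therefore
\[
\E[(\det X)^2\,|\,\tau]\le\exp\{2\,\E[\Tr\ell_\eta(X)\,|\,\tau]+C/\eta^2\}.
\]
Replacing $\nabla^2W$ by $\mu I$ changes the trace by at most $\mu/\eta$.
Wigner's theorem, followed by $\eta\to0$, gives
$\E[(\det X)^2|\tau]\le e^{2N\Omega(\mu+\tau)+o(N)}$ locally uniformly. The
Cauchy--Schwarz inequality in (\ref{KR}) now proves the claim on compact
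sets.

Elsewhere use $\E[|\det X|\,|\,\tau]\le(\mu+|\tau|+C)^N$, which follows from
(\ref{GOE}). For $N\ge4$, the integrand against $d\tau\,dq/q$ is then at
most
\[
CN\Big[\sqrt e\,\big(\sqrt w+\sqrt q\,(|\tau|+C)\big)\,
e^{-w/2-\tau^2/4}\Big]^N .
\]
Since $w$ behaves as a positive power of $q$ both at zero and at infinity,
the bracket is integrable and tends to zero outside compact sets. So the
complement of a large compact set contributes at most $e^{-KN}$, with $K$ as
large as we wish. \qed

\section{Expansion of the field by degree}

We prove Lemma~\ref{degree}. Fix $x\in D$ and put $q_x=|x|^2/N$, which lies
in $[q,q+1/N]$. Let $\ell=tq_x$ and $P_\ell(k)=e^{-\ell}\ell^k/k!$.

\medskip\noindent\emph{One-point covariances.}
The degree $k$ part of $\nabla V(x)$ has covariance $A_k$, with tangential
and radial eigenvalues
\[
\frac1{q_x}\int kP_\ell(k)\,\nu(dt),\qquad
\frac1{q_x}\int(k-\ell)^2P_\ell(k)\,\nu(dt),
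\]
and $\sum_kA_k=I$. Next,
\[
\Delta\big(e^{-t|x|^2/2N}x^{\otimes k}\big)=e^{-t|x|^2/2N}
\Big[\Delta x^{\otimes k}+\Big(\frac{t\ell-2tk}{N}-t\Big)x^{\otimes k}\Big].
\]
Applying $\Delta_x\Delta_{x'}$ to $(x\cdot x')^k$ shows that
$\|\Delta x^{\otimes k}\|^2\le k^2(2N+k^2)|x|^{2k-4}$. Since
$\ell^jP_\ell(k)\le(k+j)^j$ and $\nu$ is finite, it follows that
\begin{equation}\label{Ak}
\|A_k\|\le a_k:=\frac{C(k+1)^2}{q},\qquad
\|\Delta\psi_k(x)\|^2\le\frac{CN(k+1)^4}{q^2}.
\end{equation}

We also need a lower bound $\sum_{j>k}A_j\ge r_kI$. If $k+1\le q^{1/4}$,
then (\ref{Ak}) allows $r_k=1/2$. Otherwise fix $0<t_1<t_2$ with
$\nu([t_1,t_2])>0$, and keep only the term $j=k+2+\lceil2t_2q\rceil$. For
$t\in[t_1,t_2]$ and large $q$ we have $\ell\ge1$ and $j-\ell\ge1$, so
$P_\ell(j)\ge e^{-\ell}/j!$. This allows $r_k=e^{-C(k+q)^2}$. In this second
case $q\le(k+1)^4$, so in both cases
\begin{equation}\label{logk}
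\ln(1+a_k/r_k)\le C(k+1)^{12}/q .
\end{equation}

\medskip\noindent\emph{The density and its drift.}
Let $R_s$ be the covariance of $\nabla(V-V_s)(x)$. Let $m_s$ be the mean of
this vector under the tilt alone, and let $\mathcal E_s$ be the density of
the tilt on $\cF_s$. The tilt does not move $\nabla V(x)$, so $m_0=0$ and
the tilted mean of $\nabla V_s(x)$ is $-m_s$. By Bayes' formula,
\[
L_s(x)=\mathcal E_s\,
\frac{\varphi_{R_s}\big(\nabla W(x)+\nabla V_s(x)+m_s\big)}{\varphi(\nabla W(x))}.
\]
On bounded time intervals all its moments are bounded uniformly in $x\in D$,
which justifies the exchange of integrals in Step 4. It\^o's formula gives
\[
\beta_s(x)=\frac{y}{Nv}\,\Delta\psi_k(x)-u_s\cdot\nabla\psi_k(x),\qquad
u_s=R_s^{-1}\big(\nabla W+\nabla V_s+m_s\big).
\]
By Gaussian regression, $u_s\sim\mathcal N(\nabla W(x),R_s^{-1}-I)$ under
$\PP_x$. The matrices $A_k$ and $R_s$ commute, and $Nv\ge1$. So, with $\chi$
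a standard Gaussian vector,
\[
\|\beta_s(x)\|^2\le3\Big[y^2\|\Delta\psi_k\|^2+a_k|\nabla W|^2
+\frac{a_k|\chi|^2}{(k+1-s)a_k+r_k}\Big].
\]
Define $g_s$ from the right side by inserting (\ref{Ak}), the bound
$|\nabla W|^2\le2N\ln q$, and $4N$ in place of $|\chi|^2$. Then
$\|\beta_s\|^2\le g_s\max(1,|\chi|^2/4N)$, which gives (\ref{d1}).
Integrating in $s$ and using (\ref{logk}) gives (\ref{d2}).

\medskip\noindent\emph{Decorrelation.}
For $\sigma\subset\{1,\dots,k\}$, let $\mathcal T_\sigma(x)$ be the space of
tensors that have the factor $\hat x$ in every position outside $\sigma$ and
are orthogonal to $\hat x$ in every position in $\sigma$. These spaces are
mutually orthogonal. Derivatives of $\psi_k$ of order at most two take
values in $\bigoplus_{|\sigma|\le2}\mathcal T_\sigma(x)$, and hence so does
$\beta_s(x)$. There are at most $(k+1)^2$ summands. Unit tensors in
$\mathcal T_\sigma(x)$ and $\mathcal T_{\sigma'}(x')$ have inner product at
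most $|\hat x\cdot\hat x'|^{k-|\sigma\cup\sigma'|}$ in modulus. The
Cauchy--Schwarz inequality, first in $\sigma,\sigma'$ and then in $t$, gives
(\ref{d3}).

\medskip\noindent\emph{The remainder.}
By (\ref{assume}) there is $\zeta=\zeta(q)>1$ such that
\[
\sum_k\zeta^k(\psi_k(x),\psi_k(x'))
=Nf\Big(\frac{|x|^2+|x'|^2-2\zeta\,x\cdot x'}{2N}\Big)
\]
converges with all derivatives on the ball $|x|^2\le2Nq$. On that ball, the
derivatives of $\psi_k$ of order at most four therefore have squared norm at
most $N^C\zeta^{-k}$, for large $N$. Dudley's inequality gives
$\E\|V-V_j\|_{C^3}\le N^C\zeta^{-j/2}$ for all integers $j\ge0$.

A sample from $\PP_x$ is obtained by adding to $B$ a drift of
Cameron--Martin norm at most $|\nabla W(x)|+|\nabla V(x)|+|y|/\sqrt v$. By
the Cauchy--Schwarz inequality, the same estimate therefore holds under
$\PP_x$. Markov's inequality with $j=0$ and $j=N^2$ gives (\ref{smooth}).
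\qed

\section{The neighbourhood of a planted stationary point}

We prove Lemma~\ref{good}. For large $q$ we have $0\le\nabla^2W\le\eps I$ on
$D$. So (G1) fails with probability at most $e^{-c(\eps)N}$, by (\ref{GOE})
and the law of $\tau$. The density of $\tau$ is at most $\sqrt N$, so the
Hessian has an eigenvalue in $[-e^{-N},e^{-N}]$ with probability at most
$2N^{3/2}e^{-N}$. Together with Lemma~\ref{degree}, this handles (G2).

For (G3), by Markov's inequality it is enough to prove
\begin{equation}\label{goal}
\E_x[S(x)\,|\,\tau(x)=\tau]\le e^{N(1/2-y^2/4+C\eps)}
\qquad\text{for }|\tau-y|\le\eps,
\end{equation}
with an absolute constant $C$. For $x'\in D^+$ put
\begin{gather*}
z=x'-x,\qquad e=\frac z{|z|},\qquad d=\frac{|z|^2}{2N},\\
a=-f'(d),\qquad b=f''(d),\qquad \tilde b=b+\frac{2d\,f'''(d)}{N+2}.
\end{gather*}
Differentiating (\ref{model}) gives
\[
\mathrm{Cov}(\nabla V(x'),\nabla V(x))=K:=aI-2db\,ee^T,\qquad
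\mathrm{Cov}(\nabla V(x'),\tau(x))=v\tilde b\,z .
\]
So $\nabla\cH(x')$ is conditionally Gaussian, with mean and covariance
\[
m=(I-K)\nabla W(x)+[\nabla W(x')-\nabla W(x)]+\tilde b\tau z,\qquad
Q=I-K^2-v\tilde b^2zz^T .
\]
The integrand of $S(x)$ has conditional mean $\varphi_{Q+\delta^2I}(m)$.
Since $|\mu'(q)|\le\mu/(2q)$, we have
$|\nabla W(x')-\nabla W(x)|\le3\mu|z|$. We split the integral at a small
$d_1=d_1(\eps,f)\le1/2$.

\medskip\noindent\emph{The range $d\le d_1$.}
The eigenvalue of $Q$ is $2d(1+O(d))$ on $e^\perp$, and $4d(1+O(d+1/N))$
along $e$. As both points lie in the thin shell,
$|e\cdot x|\le(4+|z|^2)/(2|z|)$. Since $1-a+2db\le3d$, this gives
$|e\cdot(I-K)\nabla W(x)|\le\mu|z|$. Hence
$|e\cdot m|\ge(|y|-2\eps)_+|z|$ when $d_1$ is small and $q$ is large. Put
\[
r=\frac{2d}{\delta^2},\qquad
y_0^2=\min\Big\{4,\frac{(|y|-2\eps)_+^2}{1+\eps}\Big\}\ge y^2-C\eps .
\]
Then
\[
\varphi_{Q+\delta^2I}(m)\le\big[2\pi(1-\eps)\delta^2(1+r)\big]^{-N/2}
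\exp\Big\{-\frac{Ny_0^2\,r}{2(1+2r)}\Big\}.
\]
The volume element is at most
$C\sqrt N\,\mathrm e^{N/2}(2\pi\delta^2r)^{N/2}\,dr/r$. Using $y_0^2\le4$,
the contribution of this range is at most
\[
C\sqrt N\,(1-\eps)^{-N/2}\,\mathrm e^{N(1/2-y_0^2/4)}
\int_0^{\delta^{-2}}h(r)^N\,\frac{dr}r,\qquad
h(r)=\sqrt{\frac r{1+r}}\;\mathrm e^{1/(1+2r)} .
\]
The inequality $\ln(1+1/r)\ge2/(1+2r)$ shows that $h\le1$, and clearly
$h\le3\sqrt r$. So the integral is $O(N)$, and this range obeys
(\ref{goal}).

\medskip\noindent\emph{The range $d_1\le d\le5q^{19/20}$.}
Here the eigenvalues of $Q+\delta^2I$ are at most $1+\delta^2$. They are at
least $1-f'(d_1)^2>0$ on $e^\perp$, and at least $\delta^2$ along $e$. The
quantities $\sqrt d\,|\tilde b|$ and $\mu\sqrt d$ are bounded, and
$I-K\ge(1-a)I$. Therefore $|m|\ge\sqrt N\,[(1-a)\sqrt w-C']$. The
contribution of this range is at most
\[
\exp N\Big\{C'+\tfrac12\sup_{d_1\le d\le5q^{19/20}}
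\Big[\ln d-\big((1-a(d))\sqrt w-C'\big)_+^2\Big]+o(1)\Big\},
\]
where $C'$ depends on $f$ and $\eps$ but not on $q$.

Recall that $w\sim\ln q$ and that $a(d)$ decreases to zero. Fix $d_2$ with
$(1-a(d_2))^2\ge39/40$. On $[d_1,d_2]$ the square bracket tends to $-\infty$
as $q\to\infty$, because $a(d_1)<1$. For $d\ge d_2$ it is at most
$(\frac{19}{20}-\frac{39}{40}+o(1))\ln q$. So this range is negligible for
large $q$, and (\ref{goal}) follows. \qed

\end{document}
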